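\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Smooth Forward Euler Orbits]{Smooth Forward Euler Orbits of the KL Gradient Flow: Scarcity and Shadowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xu and Li showed that forward Euler can break down on the Wasserstein gradient flow of the Kullback--Leibler divergence. We ask which initial densities escape the breakdown, and how much of the flow their orbits capture. We work on the torus, in any dimension, with any smooth positive target, a constant step size $h$ and no regularization. The densities whose iterates all remain positive and $C^2$ form a compact subset of $C^\infty$, and an open dense set of smooth densities loses Wasserstein differentiability in finitely many steps. Nevertheless, every smooth positive density is within $O(h^\infty)$ of one whose iterates are smooth forever and follow the Fokker--Planck solution with error $O(h)$, in every $C^k$ norm and uniformly in time. Outside a sequence of step sizes, the nearby convergent orbits form a manifold whose dimension is the number of nonzero eigenvalues of the Fokker--Planck operator below $2/h$. The proof rests on a cancellation in the linearized scheme at the stability threshold and on a discrete Carleman estimate.
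\end{abstract}

\maketitle

\section{Introduction}

Sampling from a density $\rho^*=e^{-U}$ can be posed as the minimization of the Kullback--Leibler (KL) divergence $F[\rho]=\KL[\rho|\rho^*]$ over probability measures. The Wasserstein gradient flow of $F$ is the Fokker--Planck equation \cite{AGS08,JKO98}
\begin{equation}\label{eqn:GF}
\partial_t\rho=\nabla\cdot\Bigl(\rho\nabla\ln\frac{\rho}{\rho^*}\Bigr)=\Delta\rho+\nabla\cdot(\rho\nabla U),\qquad \rho(0)=\rho_\ini .
\end{equation}
Freezing the velocity over a step of length $h$ gives the forward Euler (FE) scheme, also called Wasserstein gradient descent:
\begin{equation}\label{eqn:FE}
\rho_{n+1}=(T_n)_\#\rho_n,\qquad T_n=\Id-h\nabla f_n,\qquad f_n=\ln\frac{\rho_n}{\rho^*}.
\end{equation}

Xu and Li \cite{XL24,XL25} found two ways in which \eqref{eqn:FE} leaves the set where $F$ has a Wasserstein gradient. First, each step consumes two derivatives, which is fatal for data of limited smoothness. Second, $T_n$ may fold, which in their example is caused by the growth of $U$ at infinity. They then repair the scheme by changing the functional.

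Their examples leave open what happens to $C^\infty$ data on a compact domain, where there are infinitely many derivatives to spend and there are no tails. At least one density, $\rho^*$, survives forever. This suggests studying the set of all survivors.

\medskip
\begin{center}
\textbf{Main Question:}\quad\emph{Which orbits of \eqref{eqn:FE} stay smooth forever,\\ and are there enough of them to approximate every solution of \eqref{eqn:GF}?}
\end{center}
\medskip

On the flat torus, in every dimension and for every smooth $U$, we find that such orbits are very rare, and that there are enough of them all the same.
\begin{enumerate}
\item For each $h$ the surviving data form a \emph{compact} subset of $C^\infty$. Generic smooth data survive for no step size (Theorems~\ref{thm:compact} and~\ref{thm:generic}).
\item \emph{Every} smooth positive datum can be changed by $O(h^\infty)$, that is, by less than any power of $h$, so that its FE orbit is smooth forever, converges exponentially to $\rho^*$, and is first-order accurate uniformly in time (Theorem~\ref{thm:shadow} and Corollary~\ref{cor:all}). This is our main result. The bound $O(h^\infty)$ is optimal (Proposition~\ref{prop:sharp}).
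\item Near these orbits, and outside a sequence of step sizes, the smooth convergent orbits form a manifold of explicit dimension $N(h)\asymp h^{-d/2}$ (Theorem~\ref{thm:dim}).
\end{enumerate}
In (2) the functional, the score and the step size are all left as they are, and only the initial datum is changed. The statement is one of existence. By (1) the orbits are unstable, so we do not propose them as an algorithm.

\subsection{Brief overview}
Read backwards, one step of \eqref{eqn:FE} is a Monge--Amp\`ere equation for $f_n$ whose right-hand side contains $f_{n+1}$. The forward loss of derivatives thus becomes a backward gain, and an infinite future forces bounds on all derivatives. Section~\ref{sec:rare} deduces (1) from this.

For (2), let $A=-\Delta+\nabla U\cdot\nabla$. At $\rho^*$ the linearized step is $I-hA$, so a mode with eigenvalue $\lambda>0$ is damped if $\lambda<2/h$ and amplified if $\lambda>2/h$. One would like to solve for the damped modes forwards in time and for the amplified ones backwards. Away from equilibrium, however, the linearized step contains two first-order terms with variable coefficients. At the threshold $\lambda\approx2/h$ each has size $\sqrt h$ per step, and it acts for about $1/h$ steps. The gaps in the spectrum of $I-hA$ near $-1$ are only $O(\sqrt h)$, so they cannot be relied on to separate the two families of modes.

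The way out is that the two terms have the same coefficient, because the velocity is the gradient of the unknown itself. For a perturbation $w_n$ of $f_n$, they add up to
\[
h\,\nabla f_n\cdot\nabla(w_n+w_{n+1}).
\]
At the threshold $w_{n+1}\approx-w_n$, so the sum cancels exactly where it would do harm. The remaining terms have size $h$ per step, and a Carleman weight absorbs them with no spectral gap at $2/h$. This is carried out in Section~\ref{sec:shadow}.

\subsection{Related works}
The closest works are \cite{XL24,XL25}, which are set in Euclidean space. Theorem~\ref{thm:generic} carries their conclusion that breakdown is generic over to $C^\infty$ data on the torus.

Convergence results for \eqref{eqn:GF} usually concern a different scheme. The entropy is treated implicitly in \cite{JKO98,SKL20} and is mollified in \cite{CCP19,XL25}. Han, Osher and Li \cite{HOL24} use a regularized proximal score, and prove decay of KL up to an $O(h^2)$ error under derivative bounds assumed along the iteration. The explicit Euler theory of \cite{CSS23} concerns dissipative vector fields; see \cite{XL25} for why it does not cover \eqref{eqn:FE}. Ta, Chu and Tran \cite{TCT26} study the convergence of \eqref{eqn:FE} within classes of smooth densities on $\R^d$, defined by bounds on the score or on its derivative. We know of no earlier result that describes the set of smooth orbits of \eqref{eqn:FE}, or that constructs such orbits near arbitrary solutions of \eqref{eqn:GF}.

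Several of our tools are classical. Comparing a scheme with a high-order approximate solution, in order to absorb negative powers of $h$, is Strang's device \cite{S64}. Obtaining a true orbit from a right inverse of the linearization is the standard route to shadowing \cite{CLP89}. Solving forwards and backwards is the Lyapunov--Perron method, which is applied to ill-posed equations in \cite{Ch19,L09}. These dynamical results assume an exponential splitting, which we do not have uniformly in $h$. Convex weights in time are used in the spirit of \cite{AN67}, and existence is derived from a Carleman estimate by duality as in \cite{H63}. What is particular to \eqref{eqn:FE} is the cancellation above, which makes these tools applicable.

\section{Basics and notations for the scheme}\label{sec:prelim}

\subsection{Basic notations}
Throughout, $\T^d=\R^d/\mathbb Z^d$, $U\in C^\infty(\T^d)$ and $\int e^{-U}=1$. All constants may depend on $d$ and $U$. We write $t_n=nh$.
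\begin{itemize}
\item[--]\textbf{Densities.} $\mathcal P_+^k$ is the set of positive $C^k$ probability densities. With the $C^\infty$ topology, $\mathcal P^\infty_+$ is an open subset of an infinite-dimensional affine Fr\'echet space. As in \cite{XL25}, $S_F^W$ is the set where $F$ has a Wasserstein gradient, namely the densities $\rho\in W^{1,1}$ with $\nabla\ln(\rho/\rho^*)\in L^2(\rho)$; see \cite[Theorem 10.4.9]{AGS08}.
\item[--]\textbf{Spectrum.} The operator $A=-\Delta+\nabla U\cdot\nabla$ is self-adjoint for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\rho^*)$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $e_j$. With $\mathbb B_r$ the ball of radius $r$, Weyl's law gives
\begin{equation}\label{eqn:N}
N(h):=\#\{j\ge1:\lambda_j<2/h\}\sim|\mathbb B_1|\,(2\pi^2h)^{-d/2}\qquad(h\to0).
\end{equation}
\item[--]\textbf{Sobolev spaces.} For an integer $s\geq0$, $\dot H^s$ is $H^s(\T^d)$ modulo constants, with $\|u\|_s^2=\sum_{j\ge1}\lambda_j^s\langle u,e_j\rangle^2$. This norm is equivalent to the quotient norm.
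\end{itemize}

\begin{definition}[Regular orbit]
A solution $(\rho_n)_{n\ge0}$ of \eqref{eqn:FE} is a \emph{regular orbit} if $\rho_n\in\mathcal P_+^2$ for every $n$. The set of initial data of regular orbits is denoted by $\mathcal R_h$.
\end{definition}
No bound uniform in $n$ is required, nor is injectivity of $T_n$. We identify an orbit with the sequence $(f_n)$.

\subsection{One step as an equation}
For $f,f^+\in C^2(\T^d)$ with $I-hD^2f\succ0$, put $T=\Id-h\nabla f$ and
\begin{equation}\label{eqn:E}
E_h(f,f^+)=\frac1h\Bigl[(f^+-U)\circ T-(f-U)+\ln\det(I-hD^2f)\Bigr].
\end{equation}

\begin{lemma}\label{lem:step}
Let $\rho=e^{f-U}\in\mathcal P^2_+$. One of the following holds.
\begin{enumerate}
\item $I-hD^2f\succ0$ everywhere, $T$ is a diffeomorphism, and $T_\#\rho=e^{f^+-U}$, where $f^+$ is the continuous function that makes \eqref{eqn:E} vanish.
\item $\det DT$ vanishes somewhere, and $T_\#\rho$ has no bounded density.
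\end{enumerate}
\end{lemma}
\begin{proof}
If $\det DT(x)=0$, then $T(\mathbb B_r(x))$ has volume $o(r^d)$ by the area formula, while its $T_\#\rho$-measure is at least $cr^d$. This is (2). Otherwise the symmetric matrix $DT$ has constant signature, and it is positive definite at a maximum of $f$. Then $T$ lifts to the gradient of the uniformly convex function $|x|^2/2-hf$, so it is a diffeomorphism, and (1) is the change of variables formula.
\end{proof}

Adding constants to $f$ and $f^+$ changes $E_h$ by a constant, so we may work modulo constants. If $f_n\in C^2$, $I-hD^2f_n\succ0$ and $E_h(f_n,f_{n+1})$ is constant for every $n$, then the normalized densities $\rho_n\propto e^{f_n-U}$ form a regular orbit.

\subsection{The linearized step}
Differentiating \eqref{eqn:E} in the direction $(w,w^+)$ gives
\begin{equation}\label{eqn:DE}
\begin{aligned}
DE_h(f,f^+)(w,w^+)={}&\frac{w^+\circ T-w}{h}-\bigl(\nabla(f^+-U)\circ T\bigr)\cdot\nabla w\\
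&-(I-hD^2f)^{-1}:D^2w .
\end{aligned}
\end{equation}
The next lemma isolates the cancellation.

\begin{lemma}\label{lem:lin}
Fix an integer $s>d/2+1$ and $M>0$. There are $C,h_0>0$ such that, for $h\le h_0$, the map $E_h$ is $C^1$ from $\{\|f\|_{s+2},\|f^+\|_{s+2}<M\}$ to $\dot H^s$, its derivative is $C$-Lipschitz, and
\begin{equation}\label{eqn:cancel}
DE_h(f,f^+)(w,w^+)=\frac{w^+-w}{h}+Aw-\nabla f\cdot\nabla(w+w^+)+\Theta,
\end{equation}
where
\[
\|\Theta\|_s\le C\bigl(h\|f\|_{s+2}+\|f^+-f\|_{s+1}\bigr)\bigl(\|w\|_{s+2}+\|w^+\|_{s+2}\bigr).
\]
\end{lemma}
The proof is a Taylor expansion, given in Appendix~\ref{app:lin}.

\section{Regular orbits are rare}\label{sec:rare}

\subsection{Survival forces smoothness}
We use Caffarelli's interior estimates \cite{C90,C91}, in the following form (see also \cite[Chapter 4]{F17}). Let $\Omega$ be convex with $\mathbb B_1\subset\Omega\subset\mathbb B_R$. Let $\psi$ be convex and constant on $\partial\Omega$, with $\det D^2\psi=\Gamma$ and $|\ln\Gamma|\le L$. Then $\|\nabla\psi\|_{C^\alpha(\mathbb B_{1/2})}\le C$, where $\alpha\in(0,1)$ and $C$ depend only on $d,R,L$. If moreover $\Gamma\in C^\alpha(\Omega)$, then $\|D^2\psi\|_{C^\alpha(\mathbb B_{1/2})}$ is bounded in terms of these quantities and $\|\Gamma\|_{C^\alpha(\Omega)}$.

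\begin{theorem}\label{thm:compact}
Let $0<h_1\le h_2$. Every regular orbit with $h\in[h_1,h_2]$ consists of smooth densities, and
\[
\sup_{n}\|f_n\|_{C^k}\le C(k,h_1,h_2)\qquad\text{for every }k.
\]
The set $\bigcup_{h\in[h_1,h_2]}\mathcal R_h$ is compact in $\mathcal P_+^\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $h\partial_{ii}f_n<1$. On each circle in the $i$-th coordinate direction $\partial_if_n$ has a zero, and integrating forwards and backwards from it gives $h|\partial_if_n|\le1$. Since $\int e^{f_n}d\rho^*=1$, the function $f_n$ has a zero. Hence the $f_n$ are uniformly bounded in $C^1$.

The convex functions $\phi_n=|x|^2/2-hf_n$ on $\R^d$ satisfy
\begin{equation}\label{eqn:MA}
\ln\det D^2\phi_n=f_n-U-(f_{n+1}-U)\circ\nabla\phi_n ,
\end{equation}
and the right-hand side is uniformly bounded. Fix $x$ and put $\psi(y)=\phi_n(y)-\phi_n(x)-\nabla\phi_n(x)\cdot(y-x)$. Then
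\[
\bigl|\psi(y)-\tfrac12|y-x|^2\bigr|\le2\sqrt d\,|y-x| ,
\]
so the convex set $\{\psi<1+2\sqrt d\}$ lies between $\mathbb B_1(x)$ and $\mathbb B_{R(d)}(x)$. Caffarelli's first estimate bounds all $f_n$ in $C^{1,\alpha}$. The right-hand side of \eqref{eqn:MA} is then bounded in $C^\alpha$, and the second estimate bounds all $f_n$ in $C^{2,\alpha}$. In particular \eqref{eqn:MA} is uniformly elliptic.

We now bootstrap for all $n$ simultaneously. If all $f_n$ are bounded in $C^{k,\alpha}$ with $k\ge2$, the right-hand side of \eqref{eqn:MA} is bounded in $C^{k-1,\alpha}$. Difference quotients and interior Schauder estimates then bound all $f_n$ in $C^{k+1,\alpha}$.

Finally, any sequence of regular orbits with steps in $[h_1,h_2]$ has a subsequence along which $h$ converges and each $f_n$ converges in $C^\infty$. Equation~\eqref{eqn:FE} passes to the limit, which proves compactness.
\end{proof}

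\subsection{Breakdown is generic among smooth data}
A priori, an orbit could fail to be regular and still remain in $S_F^W$. Generically it does leave this set.

\begin{theorem}\label{thm:generic}
\leavevmode
\begin{enumerate}
\item The data that belong to no $\mathcal R_h$, $h>0$, form a dense $G_\delta$ subset of $\mathcal P_+^\infty$.
\item For each $h>0$ there is an open dense set of $\rho_0\in\mathcal P_+^\infty$ such that, for some $n$, we have $\rho_0,\dots,\rho_n\in\mathcal P_+^\infty$ and $\rho_{n+1}\notin S_F^W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Compact subsets of $\mathcal P_+^\infty$ are nowhere dense, so (1) follows from Theorem~\ref{thm:compact} and Baire's theorem.

For (2), call $x$ a \emph{fold} of $T=\nabla\phi$ if $\ker D^2\phi(x)$ is a line $\R\xi$ and $D^3\phi(x)[\xi,\xi,\xi]\ne0$. The last condition says that $\partial_\xi\det DT(x)\neq0$. Folds persist under small smooth perturbations, and near a fold $T$ has the form $(x_1,x')\mapsto(x_1^2,x')$ in suitable smooth coordinates \cite[Chapter III, \S4]{GG73}.

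Let $\mathcal O$ be the set of smooth data for which, for some $n$, the maps $T_0,\dots,T_{n-1}$ are diffeomorphisms and $T_n$ has a fold. This set is open. For such data, $\rho_{n+1}\ge c\,y_1^{-1/2}dy$ on a coordinate box $(0,\eta)\times(-\eta,\eta)^{d-1}$. A $W^{1,1}$ function is essentially bounded on almost every segment in the $y_1$ direction, so $\rho_{n+1}\notin S_F^W$.

It remains to approximate any smooth $\rho_0\notin\mathcal R_h$ by elements of $\mathcal O$. Let $n$ be the first index for which $DT_n$ is singular at some point $x_*$. Perturb $f_0$ in a smooth direction $w$, and let $w_n$ be the resulting first-order change of $f_n$. Setting \eqref{eqn:DE} to zero shows that each step applies a second-order elliptic operator and then composes with a diffeomorphism. Hence, up to a constant,
\[
w_n=(\mathcal Dw)\circ(T_{n-1}\circ\cdots\circ T_0)^{-1},
\]
where $\mathcal D$ is an elliptic differential operator of order $2n$ with smooth coefficients.

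The linear map $w\mapsto(D^2w_n(x_*),D^3w_n(x_*))$ is onto the pairs of symmetric tensors. Otherwise some nonzero distribution $\zeta$ supported at one point would satisfy $\mathcal D^t\zeta=0$, contradicting elliptic regularity. By the submersion theorem, applied to a finite-dimensional family of perturbations, small smooth changes of $f_0$ therefore realize all values of $(D^2\phi_n(x_*),D^3\phi_n(x_*))$ near the original one.

Choose a unit vector $\xi\in\ker D^2\phi_n(x_*)$, and add $\varepsilon(I-\xi\otimes\xi)$ and $\varepsilon\,\xi^{\otimes3}$ to these two tensors. For small $\varepsilon\neq0$ this makes $x_*$ a fold.
\end{proof}

\section{Regular orbits shadow the gradient flow}\label{sec:shadow}

Although each $\mathcal R_h$ is compact, it approaches every smooth density very quickly as $h\to0$.

\begin{theorem}\label{thm:shadow}
Let $\rho(t)$ solve \eqref{eqn:GF} with $\rho_\ini\in\mathcal P_+^\infty$. Fix $\kappa\in(0,\lambda_1)$ and integers $k,p\ge2$. There are $C,\Lambda,h_0>0$ such that for every $h\in(0,h_0]$ the scheme \eqref{eqn:FE} has an orbit $(\rho_n^h)_{n\geq0}\subset\mathcal P_+^\infty$ with
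\begin{align}
\|\rho_0^h-\rho_\ini\|_{C^k}&\le Ch^p,\label{eqn:data}\\
\|\rho_n^h-\rho(t_n)\|_{C^k}&\le Ch\,e^{-\kappa t_n}\quad\text{for all }n\ge0,\label{eqn:err}\\
\bigl\langle\ln(\rho_0^h/\rho_\ini),e_j\bigr\rangle&=0\quad\text{whenever }0<\lambda_j<2/h-\Lambda.\label{eqn:modes}
\end{align}
Moreover $\KL[\rho_n^h|\rho^*]\le Ce^{-2\kappa t_n}$.
\end{theorem}

No convexity of $U$ is assumed, and $\rho_\ini$ need not be close to $\rho^*$. By \eqref{eqn:modes}, apart from normalization, the correction involves only the modes that violate the stability condition $\lambda<2/h$ or come within a bounded distance of doing so.

\subsection{A discrete Carleman estimate}
We start with a single mode. Fix $\kappa\in(0,\lambda_1)$ and $\gamma>0$. For a parameter $K\ge1$ set
\[
b_n=e^{-2\gamma t_n},\qquad \omega_n^\pm=\exp\Bigl(\kappa t_n\pm Kh\sum_{0\le l<n}b_l\Bigr),\qquad \Lambda=4(\kappa+K).
\]
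For real sequences indexed by $n\ge0$, write $(Su)_n=u_{n+1}$ and
\[
|u|_\pm^2=\sum_n(\omega_n^\pm u_n)^2,\qquad |r|_{\pm,*}^2=\sum_nb_n^{-1}(\omega_n^\pm r_n)^2\ \ge\ |r|_\pm^2 .
\]
The weight $\omega^-$ is a Gr\"onwall weight for the low modes, and $\omega^+$ is a Carleman weight for the high modes.

\begin{lemma}\label{lem:scalar}
There is $C_1=C_1(\kappa,\gamma)$ such that the following holds for every $K\geq1$, every $h\le h_0(\kappa,\gamma,K)$ and every $\lambda\ge\lambda_1$. Take the sign $-$ if $\lambda\le1/h$ and the sign $+$ otherwise. There is a linear map $r\mapsto u$, defined for $|r|_{\pm,*}<\infty$, that solves
\begin{equation}\label{eqn:scalar}
u_{n+1}=(1-h\lambda)u_n+hr_n\qquad(n\ge0),
\end{equation}
has $u_0=0$ if $\lambda<2/h-\Lambda$, and satisfies
\begin{equation}\label{eqn:scalar_est}
\lambda|u+Su|_\pm^2+h^2\lambda^2\bigl(|u|_\pm^2+|Su|_\pm^2\bigr)\le\frac{C_1}{K}|r|_{\pm,*}^2 .
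\end{equation}
If $\lambda\le1/h$, then also $\lambda^2(|u|_-^2+|Su|_-^2)\le C_1|r|_{-,*}^2$.
\end{lemma}

\begin{proof}
In this proof $c,C$ are independent of $K,h,\lambda$. Take $h$ so small that $h\Lambda^2\le1$ and $2\gamma h\le1$. Then $h\Lambda\le1/2$ and $h\le1/K$. The ratios $\omega^\pm_{n+1}/\omega^\pm_n=e^{h(\kappa\pm Kb_n)}$ lie in $[1/2,2]$, so $|Su|_\pm\le2|u|_\pm$. Put
\[
v_n=\omega_n^\pm u_n,\qquad y_n=\omega_{n+1}^\pm r_n,\qquad \mu=|1-h\lambda|,\qquad\theta_n=\mu\, e^{h(\kappa\pm Kb_n)} .
\]
With our choice of sign, \eqref{eqn:scalar} becomes $v_{n+1}\pm\theta_nv_n=hy_n$. It also gives
\begin{equation}\label{eqn:sum}
u+Su=(2-h\lambda)u+hr .
\end{equation}

\textbf{Case 1: $\lambda\le1/h$.} Solve forwards from $v_0=0$. We have $0\le\theta_n\le e^{-h(\lambda-\kappa+Kb_n)}$ and $0<h(\lambda-\kappa+Kb_n)\le2$. Since $\lambda-\kappa\ge(1-\kappa/\lambda_1)\lambda$, it follows that $1-\theta_n\ge ch(\lambda+Kb_n)$. By convexity,
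\[
v_{n+1}^2\le\theta_nv_n^2+\frac{h^2y_n^2}{1-\theta_n}.
\]
Summing over $n$ yields
\[
c^2\lambda\sum_nv_n^2\le\sum_n\frac{y_n^2}{\lambda+Kb_n}.
\]
Thus $\lambda|u|_-^2\le CK^{-1}|r|_{-,*}^2$ and $\lambda^2|u|_-^2\le C|r|_-^2$. Both claims follow, because $h^2\lambda^2\le\lambda$.

\textbf{Case 2: $|\lambda-2/h|\le\Lambda$.} Here $\mu\in[1/2,3/2]$, and $\theta_n$ is decreasing:
\[
\theta_n-\theta_{n+1}\ge\mu hK(b_n-b_{n+1})\ge\tfrac12\gamma Kh^2b_n .
\]
For a finitely supported sequence $(z_n)_{n\ge0}$, put $z_{-1}=0$ and $z'_n=z_{n-1}+\theta_nz_n$. Expanding the squares gives the Carleman estimate
\begin{equation}\label{eqn:carleman}
\begin{aligned}
\sum_n(z_n')^2&=\sum_n\theta_n(z_n+z_{n-1})^2+\sum_n\bigl[(1-\theta_n)^2+\theta_n-\theta_{n+1}\bigr]z_n^2\\
&\ge\tfrac12\gamma Kh^2\sum_nb_nz_n^2 .
\end{aligned}
\end{equation}
So $z'\mapsto h\sum y_nz_n$ is a well-defined functional on a subspace of $\ell^2$, with squared norm at most $\frac{2}{\gamma K}\sum y_n^2/b_n$. Let $v$ be its Riesz representative in the closure of that subspace. It depends linearly on $y$, and the identity $\sum v_nz_n'=h\sum y_nz_n$ for all $z$ says that $v_{n+1}+\theta_nv_n=hy_n$. Hence $|u|_+^2\le CK^{-1}|r|_{+,*}^2$. Since $h\lambda\le3$, equation \eqref{eqn:sum} gives
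\[
\lambda|u+Su|_+^2\le6h\Lambda^2|u|_+^2+6h|r|_+^2\le 6|u|_+^2+6K^{-1}|r|_+^2 ,
\]
and \eqref{eqn:scalar_est} follows.

\textbf{Case 3: $\lambda>1/h$ and $\delta:=|\lambda-2/h|>\Lambda$.} Now $|\mu-1|=h\delta$. If $\mu>1$, take $u=h(S+\mu)^{-1}r$, defined by a Neumann series; note that $S$ has norm at most $1$ because $\omega^+$ is increasing. If $\mu<1$, solve forwards from $v_0=0$, and use Young's convolution inequality with
\[
\theta_n\le\mu e^{h\Lambda/4}\le\mu+h\Lambda/2\le1-h\delta/2 .
\]
In both cases $|u|_+\le4|r|_+/\delta$. As $h\lambda\le2+h\delta$, we get $h^2\lambda^2|u|_+^2\le C(\Lambda^{-2}+h^2)|r|_+^2$.

If $\lambda\le4/h$, then \eqref{eqn:sum} gives $|u+Su|_+\le5h|r|_+$. If $\lambda>4/h$, then $\delta\ge\lambda/2$ and $|u+Su|_+\le C|r|_+/\lambda$. Either way $\lambda|u+Su|_+^2\le Ch|r|_+^2$. Since $h$ and $\Lambda^{-2}$ are at most $1/K$, this proves \eqref{eqn:scalar_est}.
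\end{proof}

\subsection{A right inverse for the linearized scheme}
Fix an integer $s>d/2+1$. Let $X$ and $Y$ be the spaces of sequences with norms
\[
\|w\|_X^2=h\sum_ne^{2\kappa t_n}\|w_n\|_{s+2}^2,\qquad
\|r\|_Y^2=h\sum_ne^{2(\kappa+\gamma)t_n}\|r_n\|_s^2 .
\]
For a sequence $g=(g_n)$ write $\mathcal E(g)_n=E_h(g_n,g_{n+1})$. We linearize $\mathcal E$ at a sequence satisfying
\begin{equation}\label{eqn:tame}
\|g_n\|_{s+2}+h^{-1}\|g_{n+1}-g_n\|_{s+1}\le Me^{-\gamma t_n}\qquad(n\geq0),
\end{equation}
and split the derivative as $P=P_0+B$, where
\[
(Pw)_n=DE_h(g_n,g_{n+1})(w_n,w_{n+1}),\qquad (P_0w)_n=\frac{w_{n+1}-w_n}{h}+Aw_n .
\]

\begin{proposition}\label{prop:inverse}
There are $C,\Lambda,h_0>0$, depending on $s,\kappa,\gamma,M$, such that for $h\le h_0$ there is a linear map $G:Y\to X$ with the following properties.
\begin{enumerate}
\item $P_0G=I$ and $\|G\|\le C/h$.
\item $\langle(Gr)_0,e_j\rangle=0$ whenever $0<\lambda_j<2/h-\Lambda$.
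\item Under \eqref{eqn:tame}, $I+BG$ is invertible on $Y$, and its inverse has norm at most $C$.
\end{enumerate}
In particular $G(I+BG)^{-1}$ is a right inverse of $P$.
\end{proposition}

\begin{proof}
Let $\Pi^-$ and $\Pi^+$ be the spectral projections onto $0<\lambda_j\le1/h$ and $\lambda_j>1/h$. Put
\[
[w]_n^2=\|w_n+w_{n+1}\|_{s+1}^2+h^2\|w_n\|_{s+2}^2+h^2\|w_{n+1}\|_{s+2}^2 .
\]
Lemma~\ref{lem:lin} and \eqref{eqn:tame} give
\begin{align}
\|(Bw)_n\|_s&\le C_0e^{-\gamma t_n}[w]_n,\label{eqn:B1}\\
\|\Pi^+(Bw)_n\|_s&\le C_0\sqrt h\,e^{-\gamma t_n}\bigl(\|w_n\|_{s+2}+\|w_{n+1}\|_{s+2}\bigr),\label{eqn:B2}
\end{align}
with $C_0=C_0(s,M)$. For \eqref{eqn:B2} we estimate $\nabla g_n\cdot\nabla(w_n+w_{n+1})$ in the algebra $H^{s+1}$ and use $\|\Pi^+u\|_s\le\sqrt h\|u\|_{s+1}$.

Define $G$ by applying Lemma~\ref{lem:scalar} to each mode, with $K$ to be chosen. Then $P_0G=I$, and (2) holds. On $Y$ we use the norm
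\[
\tn{r}^2=h\sum_nb_n^{-1}\Bigl[(\omega_n^-)^2\|\Pi^-r_n\|_s^2+(\omega_n^+)^2\|\Pi^+r_n\|_s^2\Bigr].
\]
Since $h\sum b_l\le1+1/(2\gamma)$, both weights $\omega_n^\pm$ are comparable to $e^{\kappa t_n}$, with constants $C_K$ independent of $h$. So this norm is equivalent to $\|\cdot\|_Y$, uniformly in $h$.

Let $w^\pm=G\Pi^\pm r$. Multiplying the estimates of Lemma~\ref{lem:scalar} by $h\lambda_j^s$ and summing over $j$ gives
\begin{gather}
h\sum_n(\omega_n^\pm)^2[w^\pm]_n^2\le\frac{C_1}{K}\tn{r}^2,\label{eqn:G1}\\
h\sum_n(\omega_n^-)^2\bigl(\|w_n^-\|_{s+2}^2+\|w_{n+1}^-\|_{s+2}^2\bigr)\le C_1\tn{r}^2 .\label{eqn:G2}
\end{gather}
As $h\|w_n\|_{s+2}\le[w]_n$, the bound \eqref{eqn:G1} implies $\|G\|\le C_K/h$. From \eqref{eqn:B1}, \eqref{eqn:G1} and $\omega^-\le\omega^+$ we get
\[
\tn{Bw^+}^2\le\frac{C_0^2C_1}{K}\tn{r}^2,\qquad
\tn{\Pi^-Bw^-}^2\le\frac{C_0^2C_1}{K}\tn{r}^2 .
\]
The remaining block passes from the smaller weight to the larger one, which costs a factor $C_K$. For this block, \eqref{eqn:B2} and \eqref{eqn:G2} give
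\[
\tn{\Pi^+Bw^-}^2\le C_Kh\,\tn{r}^2 .
\]
Choose $K$ large and then $h_0$ small. Then $\tn{BGr}\le\frac12\tn{r}$, which proves (3).
\end{proof}

\subsection{Construction of the shadowing orbit}
The loss of $1/h$ in Proposition~\ref{prop:inverse} is harmless if we start from a sufficiently accurate approximate orbit.

\begin{lemma}\label{lem:approx}
Let $\rho(t)$ be as in Theorem~\ref{thm:shadow} and $\nu\in(0,\lambda_1)$. There are smooth functions $g^{(0)}=\ln(\rho/\rho^*),g^{(1)},g^{(2)},\dots$ on $[0,\infty)\times\T^d$, each $O(e^{-\nu t})$ together with all its derivatives, such that $g^{(j)}(0,\cdot)$ is constant for $j\ge1$ and the following holds. For all $J$ and $s$ and all small $h$, the sum $g^h=\sum_{j=0}^Jh^jg^{(j)}$ satisfies
\[
\bigl\|E_h\bigl(g^h(t),g^h(t+h)\bigr)\bigr\|_s\le C_{J,s}\,h^{J+1}e^{-\nu t}\qquad(t\ge0).
\]
\end{lemma}
The proof is in Appendix~\ref{app:approx}.

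\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Choose an integer $s>d/2+k$, and choose $\gamma\in(0,\kappa]$ and $\nu$ with $\kappa+\gamma<\nu<\lambda_1$. Apply Lemma~\ref{lem:approx} with $J=p+1$ and set $g_n=g^h(t_n)$. Then \eqref{eqn:tame} holds with $M$ independent of $h$, and $\|\mathcal E(g)\|_Y\le Ch^{p+2}$.

We solve $\mathcal E(g+w)=0$ in the ball $\|w\|_X\le h^{p+1/2}$. In this ball
\begin{equation}\label{eqn:w}
\|w_n\|_{s+2}\le h^pe^{-\kappa t_n}.
\end{equation}
Put $Q(w)=\mathcal E(g+w)-\mathcal E(g)-Pw$. The Lipschitz bound on $DE_h$, together with \eqref{eqn:w} and $\gamma\le\kappa$, gives
\[
\|Q(w)-Q(\tilde w)\|_Y\le Ch^p\|w-\tilde w\|_X
\]
on the ball. By Proposition~\ref{prop:inverse}, the map
\[
\Psi(w)=-G(I+BG)^{-1}\bigl(\mathcal E(g)+Q(w)\bigr)
\]
has Lipschitz constant at most $Ch^{p-1}$, and $\|\Psi(0)\|_X\le Ch^{p+1}$. For small $h$ it is a contraction of the ball. Its fixed point satisfies $Pw=-\mathcal E(g)-Q(w)$, that is, $\mathcal E(g+w)=0$.

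The functions $f_n^h=g_n+w_n$ are uniformly bounded in $\dot H^{s+2}$. They are therefore $C^2$, with $I-hD^2f_n^h\succ0$ for small $h$. So the densities $\rho_n^h\propto e^{f_n^h-U}$ form a regular orbit, and they are smooth by Theorem~\ref{thm:compact}.

Modulo constants, $\ln(\rho_0^h/\rho_\ini)=w_0$. Since $w$ is in the range of $G$, this gives \eqref{eqn:modes}. From \eqref{eqn:w} we also have
\begin{equation}\label{eqn:refined}
\|f_0^h-g^{(0)}(0)\|_{s+2}\le h^p,\qquad
\|f_n^h-g^{(0)}(t_n)-hg^{(1)}(t_n)\|_{s+2}\le Ch^2e^{-\kappa t_n}.
\end{equation}
The map $f\mapsto e^{f-U}/\int e^{f-U}$ is Lipschitz from bounded subsets of $\dot H^{s+2}$ to $C^k$, so \eqref{eqn:data} and \eqref{eqn:err} follow. It also follows that $\|\rho_n^h-\rho^*\|_{C^0}\le Ce^{-\kappa t_n}$. The last claim is then a consequence of $\KL[\rho|\rho^*]\le\int(\rho-\rho^*)^2/\rho^*$.
\end{proof}

\subsection{The size of the correction}

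\begin{corollary}\label{cor:all}
Given $\rho_\ini\in\mathcal P_+^\infty$ and $\kappa\in(0,\lambda_1)$, there is a single family of regular orbits, indexed by all small $h$, that satisfies \eqref{eqn:data} and \eqref{eqn:err} for every $k$ and $p$, with $C=C(k,p)$ and $h\le h_0(k,p)$.
\end{corollary}
\begin{proof}
The function $g^{(1)}$ does not depend on $k$ or $p$. Run the construction with $k=p=m$. For $h$ below some $h_m$, the two differences in \eqref{eqn:refined} are at most $h^{m-1}$ and $he^{-\kappa t_n}$ respectively, in all the norms $\|\cdot\|_l$ with $l\le m$. We may assume that $h_m$ decreases strictly to $0$. Use the $m$-th construction for $h\in(h_{m+1},h_m]$.
\end{proof}

\begin{remark}
Let $\rho_\ini$ be any probability measure, for instance one with a discontinuous density. The flow $\rho(t)$ is uniformly $W_2$-continuous on $[0,\infty)$, and $\rho(\varepsilon)\in\mathcal P_+^\infty$ for $\varepsilon>0$. Apply Theorem~\ref{thm:shadow} to $\rho(\varepsilon)$ and let $\varepsilon\to0$ slowly with $h$. This gives regular orbits with $\sup_nW_2(\rho_n^h,\rho(t_n))\to0$.
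\end{remark}

No particular superpolynomial rate can replace $O(h^\infty)$ in Corollary~\ref{cor:all}.

\begin{proposition}\label{prop:sharp}
Let $\varepsilon(h)\geq0$ be $O(h^p)$ for every $p$. There is $\rho_\ini=e^{f_\ini-U}\in\mathcal P_+^\infty$ for which no family of regular orbits, indexed by all small $h$, satisfies both
\[
\sup_{h,n}\|f_n^h\|_{C^3}<\infty\qquad\text{and}\qquad\|f_0^h-f_\ini\|_{C^0}\le\varepsilon(h).
\]
\end{proposition}
\begin{proof}
Consider a regular orbit with $\sup_n\|f_n\|_{C^3}\le M$, where $h$ is small in terms of $M$. The functions $f_n(\sqrt h\,\cdot)$ solve \eqref{eqn:MA} with step size $1$ and potential $U(\sqrt h\,\cdot)$. They are bounded in $C^3$, and the equation is elliptic uniformly in $h$. The interior Schauder bootstrap from the proof of Theorem~\ref{thm:compact} therefore gives $\|D^mf_0\|_{C^0}\le C_{m,M}h^{-m/2}$. If $h=1/l$ for an integer $l$, the Fourier coefficient of $f_0$ at $(l,0,\dots,0)$ is thus at most $C_{m,M}l^{-m/2}$ in modulus.

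Choose integers $l_1<l_2<\cdots$ so large that this bound applies with $h=1/l_M$, and that
\[
C_{2M+2,M}\,l_M^{-M-1}+\varepsilon(1/l_M)<l_M^{-M}.
\]
Let $f_\ini=c+2\sum_{M\ge1}l_M^{-M}\cos(2\pi l_Mx_1)$, where $c$ normalizes the density. This function is smooth, and its coefficient at $(l_M,0,\dots,0)$ is $l_M^{-M}$. A family as in the statement would contradict the displayed inequality at $h=1/l_M$ for large $M$.
\end{proof}

\subsection{The number of degrees of freedom}
Let $X_0$ and $Y_0$ be the spaces of sequences tending to zero in $\dot H^{s+2}$ and $\dot H^s$, with the supremum norms. The next theorem applies to the constant orbit $\rho^*$ and to the orbits of Corollary~\ref{cor:all}.

\begin{theorem}\label{thm:dim}
Fix an integer $s>d/2+1$ and $M,\beta>0$. There is $h_0>0$ with the following property. Suppose that $h\le h_0$, that $2/h$ is not an eigenvalue of $A$, and that $f=(f_n)$ is a regular orbit with $\|f_n\|_{s+3}\le Me^{-\beta t_n}$. Then the regular orbits in some neighborhood of $f$ in $X_0$ form a $C^1$ submanifold of dimension exactly $N(h)$. Evaluation at $n=0$ is an injective immersion of this manifold into $\dot H^{s+2}$.
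\end{theorem}

\begin{proof}
We have $E_h(0,0)=E_h(f_n,f_{n+1})=0$. Integrating \eqref{eqn:cancel}, with $s+1$ in place of $s$, along the segment between these points gives $\|f_{n+1}-f_n\|_{s+1}\le Che^{-\beta t_n}$. So $g=f$ satisfies \eqref{eqn:tame} with rate $\beta$, after enlarging $M$. By Lemma~\ref{lem:lin}, $\mathcal E$ is a $C^1$ map from a neighborhood of $f$ in $X_0$ to $Y_0$. For small $h$ its zeros there are exactly the regular orbits. Its derivative at $f$ is $P=P_0+B$.

Consider first $P_0:X_0\to Y_0$. On the $N(h)$ modes with $0<\lambda_j<2/h$ we have $|1-h\lambda_j|<1$, so each initial value gives one solution of $P_0w=r$ in $X_0$. On the other modes $(I-hA)^{-1}$ has norm less than $1$ on $\dot H^s$ and maps $\dot H^s$ boundedly to $\dot H^{s+2}$. There the only bounded solution is
\[
w_n=-h\sum_{l\ge0}(I-hA)^{-l-1}r_{n+l},
\]
and it lies in $X_0$. Hence $P_0$ is onto, with kernel of dimension $N(h)$.

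Now apply Proposition~\ref{prop:inverse} with $\kappa=\gamma<\min(\lambda_1,\beta/2)$. The bound \eqref{eqn:B1} holds with the rate $\beta>\kappa+\gamma$, so $B:X_0\to Y$ is bounded. Since $X$ embeds in $X_0$, the operator $I+GB$ is bounded on $X_0$. It is invertible, with inverse $I-G(I+BG)^{-1}B$, and
\[
P=P_0(I+GB).
\]
Thus $P$ is also onto with kernel of dimension $N(h)$, and the implicit function theorem gives the manifold.

An orbit is determined by its initial datum, so evaluation at $n=0$ is injective. By \eqref{eqn:DE}, a tangent vector with $w_n$ constant has $w_{n+1}$ constant, so the evaluation is also an immersion.
\end{proof}

By \eqref{eqn:N}, this dimension has the order of the number of points in a grid of mesh $\sqrt h$. The parabolic CFL condition is therefore visible in \eqref{eqn:FE}, although space has not been discretized.

\section{Conclusion and Future Work}
On the torus, FE for the KL divergence breaks down from generic smooth data at every step size. Yet every smooth positive Fokker--Planck solution is followed for all time, to first order, by an exact smooth FE orbit whose initial error is smaller than any power of $h$. The instability of the scheme can thus be removed entirely by adjusting the modes of the initial datum near and above $2/h$.

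We leave three questions open.
\begin{enumerate}
\item \textbf{Analytic data.} If $U$ and $\rho_\ini$ are analytic, can the correction be taken of size $e^{-c/\sqrt h}$?
\item \textbf{The whole of $\mathcal R_h$.} Theorem~\ref{thm:dim} is local and concerns convergent orbits. Is the compact set $\mathcal R_h$ finite-dimensional?
\item \textbf{Other domains.} Our proofs use the absence of tails and of a boundary. We make no claim about $\R^d$ or about projected schemes on convex sets.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
For an integer $s>d/2+1$, the space $H^s$ is an algebra. By \cite{IKT13}, for $r=0,1$ and small $\eta>0$, the map $(u,v)\mapsto u\circ(\Id+v)$ is $C^r$ from $H^{s+r}\times\{\|v\|_{H^s}<\eta\}$ to $H^s$. After decreasing $\eta$, continuity at the origin and linearity in $u$ give the first bound below. The second follows by integrating along a segment:
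\begin{equation}\label{eqn:comp}
\begin{aligned}
\|u\circ(\Id+v)\|_{H^s}&\le C\|u\|_{H^s},\\
\|u\circ(\Id+v)-u\circ(\Id+\tilde v)\|_{H^s}&\le C\|\nabla u\|_{H^s}\|v-\tilde v\|_{H^s}.
\end{aligned}
\end{equation}

Use representatives of mean zero. Choose $h_0$ so small that $\|h\nabla f\|_{H^s}<\eta$, and that the power series of $\ln\det(I-hD^2f)$ and $(I-hD^2f)^{-1}$ converge geometrically in $H^s$. Then $E_h$ is $C^1$, with derivative \eqref{eqn:DE}. By \eqref{eqn:comp}, each term of \eqref{eqn:DE} is Lipschitz in $(f,f^+)$ in operator norm, uniformly in $h$. In the first term the factor $1/h$ is compensated by $T-\tilde T=-h\nabla(f-\tilde f)$.

Comparing \eqref{eqn:DE} with \eqref{eqn:cancel}, and expanding $w^+\circ T$ by Taylor's formula, we find
\[
\begin{aligned}
\Theta={}&h\int_0^1(1-\tau)\bigl(D^2w^+\circ(\Id-\tau h\nabla f)\bigr)[\nabla f,\nabla f]\,d\tau\\
&-\bigl(\nabla(f^+-U)\circ T-\nabla(f^+-U)\bigr)\cdot\nabla w\\
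&-\bigl((I-hD^2f)^{-1}-I\bigr):D^2w-\nabla(f^+-f)\cdot\nabla w .
\end{aligned}
\]
By \eqref{eqn:comp} and the algebra property, the first three terms have $H^s$ norm at most $Ch\|f\|_{s+2}(\|w\|_{s+2}+\|w^+\|_{s+2})$. The last has norm at most $C\|f^+-f\|_{s+1}\|w\|_{s+2}$. \qed

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
Let $\mathcal Z$ be the Fr\'echet space of smooth functions on $[0,\infty)\times\T^d$ that are $O(e^{-\nu t})$ together with all their derivatives. We use the following fact:
\begin{equation}\label{eqn:fact}
u(0)\in C^\infty\quad\text{and}\quad(\partial_t+A)u\in\mathcal Z\qquad\Longrightarrow\qquad u\in\R+\mathcal Z .
\end{equation}
Indeed, $e^{-tA}$ has norm $e^{-\lambda_1t}$ on each $\dot H^s$, so Duhamel's formula gives $\|u(t)\|_s=O(e^{-\nu t})$. The $\rho^*$-mean of $u$ converges at rate $\nu$, and the time derivatives are read off the equation.

The ratio $\sigma=\rho/\rho^*$ solves $(\partial_t+A)\sigma=0$ and has mean $1$. By the maximum principle it is bounded below by $\min\sigma(0)>0$. Hence $\sigma\in1+\mathcal Z$ and $g^{(0)}=\ln\sigma\in\mathcal Z$.

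For $g\in\mathcal Z$, the value of $E_h(g(t),g(t+h))$ at $x$ equals
\[
\begin{aligned}
&\int_0^1\bigl[\partial_tg-\nabla g(t,x)\cdot\nabla(g-U)\bigr]\bigl(t+\tau h,\,x-\tau h\nabla g(t,x)\bigr)\,d\tau\\
&\qquad-\int_0^1\bigl(I-\tau hD^2g(t,x)\bigr)^{-1}:D^2g(t,x)\,d\tau .
\end{aligned}
\]
For small $h\geq0$, every derivative of the integrands in $(h,t,x)$ is a sum of products of bounded factors, at least one of which is a derivative of $g$. Taylor's formula in $h$ therefore gives
\[
E_h(g(t),g(t+h))=\sum_{i=0}^Jh^iQ_i(g)+O(h^{J+1})\quad\text{in }\mathcal Z,
\]
uniformly for $g$ in bounded subsets of $\mathcal Z$. Each $Q_i$ is a polynomial in the derivatives of $g$, with coefficients smooth in $x$ and with $Q_i(0)=0$. The first is $Q_0(g)=\partial_tg+Ag-|\nabla g|^2$.

Substitute $g=g^h$ and collect powers of $h$. The constant term is $Q_0(g^{(0)})=\sigma^{-1}(\partial_t+A)\sigma=0$. For $1\le j\le J$, the coefficient of $h^j$ is
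\[
(\partial_t+A)g^{(j)}-2\nabla g^{(0)}\cdot\nabla g^{(j)}-R_j=\sigma^{-1}(\partial_t+A)(\sigma g^{(j)})-R_j ,
\]
where $R_j\in\mathcal Z$ depends only on $g^{(0)},\dots,g^{(j-1)}$. Inductively, let $u_j$ solve $(\partial_t+A)u_j=\sigma R_j$ with $u_j(0)=0$. By \eqref{eqn:fact}, $u_j\in c_j+\mathcal Z$ for a constant $c_j$. Set $g^{(j)}=u_j/\sigma-c_j$. Then $g^{(j)}\in\mathcal Z$, its initial value is the constant $-c_j$, and the coefficient of $h^j$ vanishes. The remaining terms are $O(h^{J+1})$ in $\mathcal Z$. \qed

\begin{thebibliography}{99}

\bibitem{AN67} S. Agmon and L. Nirenberg, \emph{Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space}, Comm. Pure Appl. Math. 20 (1967).

\bibitem{AGS08} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

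\bibitem{C90} L. A. Caffarelli, \emph{Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation}, Ann. of Math. 131 (1990).

\bibitem{C91} L. A. Caffarelli, \emph{Some regularity properties of solutions of Monge Amp\`ere equation}, Comm. Pure Appl. Math. 44 (1991).

\bibitem{CCP19} J. A. Carrillo, K. Craig and F. S. Patacchini, \emph{A blob method for diffusion}, Calc. Var. Partial Differential Equations 58 (2019).

\bibitem{CSS23} G. Cavagnari, G. Savar\'e and G. E. Sodini, \emph{Dissipative probability vector fields and generation of evolution semigroups in Wasserstein spaces}, Probab. Theory Related Fields 185 (2023).

\bibitem{Ch19} D. Chen, \emph{The exponential dichotomy and invariant manifolds for some classes of differential equations}, arXiv:1903.08040.

\bibitem{CLP89} S.-N. Chow, X.-B. Lin and K. J. Palmer, \emph{A shadowing lemma with applications to semilinear parabolic equations}, SIAM J. Math. Anal. 20 (1989).

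\bibitem{F17} A. Figalli, \emph{The Monge--Amp\`ere Equation and Its Applications}, European Mathematical Society, 2017.

\bibitem{GG73} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{HOL24} F. Han, S. Osher and W. Li, \emph{Convergence of noise-free sampling algorithms with regularized Wasserstein proximals}, arXiv:2409.01567.

\bibitem{H63} L. H\"ormander, \emph{Linear Partial Differential Operators}, Springer, 1963.

\bibitem{IKT13} H. Inci, T. Kappeler and P. Topalov, \emph{On the regularity of the composition of diffeomorphisms}, Mem. Amer. Math. Soc. 226 (2013).

\bibitem{JKO98} R. Jordan, D. Kinderlehrer and F. Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal. 29 (1998).

\bibitem{L09} R. de la Llave, \emph{A smooth center manifold theorem which applies to some ill-posed partial differential equations with unbounded nonlinearities}, J. Dynam. Differential Equations 21 (2009).

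\bibitem{SKL20} A. Salim, A. Korba and G. Luise, \emph{The Wasserstein proximal gradient algorithm}, Advances in Neural Information Processing Systems 33 (2020).

\bibitem{S64} G. Strang, \emph{Accurate partial difference methods II. Non-linear problems}, Numer. Math. 6 (1964).

\bibitem{TCT26} V. C. Ta, T. M. H. Chu and M.-N. Tran, \emph{On the convergence of Wasserstein gradient descent for sampling}, arXiv:2602.03413.

\bibitem{XL24} Y. Xu and Q. Li, \emph{Forward-Euler time-discretization for Wasserstein gradient flows can be wrong}, arXiv:2406.08209.

\bibitem{XL25} Y. Xu and Q. Li, \emph{Forward Euler for Wasserstein gradient flows: breakdown and regularization}, arXiv:2509.13260.

\end{thebibliography}

\end{document}
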